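\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A Short Proof of the Eckart-Young Theorem\\ for Quadratic Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit teacher-student problems for shallow networks with quadratic
activations. For Gaussian data, Arjevani, Bruna, Kileel, Polak and Trager
determined all critical points of the loss on matrices of fixed rank, and
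obtained their indices by counting focal points. We derive both conclusions
from one Taylor expansion, using only the spectral theorem and a Schur
complement. The expansion covers the Frobenius norm at the same time, gives the
eigenvalues of the Hessian, and identifies a genericity condition that is needed
in the original count of critical points. We also give a short proof of the
companion result that non-Gaussian data can produce $(3^n-1)/2$ critical points
of rank one.
\end{abstract}

\section{Introduction}

Quadratic networks are among the few nonlinear models for which one can list
every critical point of a training loss. Such a network is a function
\[
x\longmapsto \sum_{i=1}^r \alpha_i (w_i\cdot x)^2 = x^\top S x,
\qquad S=\sum_{i=1}^r \alpha_i w_iw_i^\top ,
\]
on $\RR^n$, so it amounts to a symmetric matrix of rank at most $r$. When a
\emph{student} $S$ is fitted to a \emph{teacher} $T$ on random inputs $x$, the
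mean squared error is $\EE[(x^\top(S-T)x)^2]$. Training is then low-rank
approximation of $T$ in a norm that depends on the data. The main theorem of
Arjevani, Bruna, Kileel, Polak and Trager~\cite[Section 4.2]{ABKPT} describes
this problem for Gaussian inputs. A critical student of rank $r$ keeps $r$
eigenvectors of the teacher and adds a common constant to their eigenvalues, and
its index is found by comparing the kept eigenvalues with the discarded ones.

For the Frobenius norm, the subject begins with Eckart and Young~\cite{EY}, and
the critical points and indices for symmetric matrices are due to Helmke and
Shayman~\cite{HS}. For rectangular matrices, see~\cite{OP} for the critical
points, \cite{FL} for the principal curvatures of the fixed-rank manifold,
and~\cite{LLT} for a recent geometric treatment aimed at linear networks. In the
Gaussian case, the shift of the eigenvalues already occurs in work of Martin,
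Bach and Biroli~\cite[Proposition 4.1]{MBB}, who determine the minimizer when
teacher and student are positive semidefinite.

The only earlier proof of the full Gaussian theorem that we know of is the one
in~\cite{ABKPT}. It finds the critical points from a description of the tangent
and normal spaces, and then reaches the index in four further steps. Degenerate
critical points are identified with singularities of the endpoint map on the
normal bundle. The index is expressed as a number of focal points,
following~\cite[\S 6]{Milnor}. The rank of the differential of a
parameterization by a Stiefel manifold is computed. Finally, this is used to
locate the focal points, with multiplicities, for each of the two norms.

The proof below needs none of these steps. We expand the loss in the textbook
Schur complement coordinates on matrices of fixed rank
\cite[Chapter 1, \S 4]{GP}. The linear term gives the critical points. The
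quadratic term is a positive definite form plus a diagonal form in the remaining
variables, so the index can be read from it. The formulas that result are those
of~\cite{ABKPT,HS}; our contribution is the derivation.

\paragraph{Summary of main results.}
\begin{itemize}
\item \textbf{Gaussian and Frobenius norms:} We prove both Eckart-Young
theorems of~\cite{ABKPT} by one computation, with no auxiliary lemmas
(Theorem~\ref{thm:main}). The Gaussian count of $\binom nr$ critical points fails
for some exceptional teachers, and we determine exactly which
(Section~\ref{subsec:count}).
\item \textbf{Non-Gaussian norms:} We reprove the existence of $(3^n-1)/2$
critical points of rank one. The argument applies to every centered i.i.d.\
distribution with finite, nonzero excess kurtosis (Theorem~\ref{thm:iid}).
\end{itemize}

\paragraph{Notation and preliminaries.}
We follow the notation of~\cite{ABKPT}. The space $\Sym^2(\RR^n)$ of real
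symmetric matrices carries the Frobenius product $\langle S,T\rangle_F=\tr(ST)$,
and $\cS(r;n)$ is its submanifold of matrices of rank exactly $r$, where
$1\le r\le n$. The complement of $\cI\subset\{1,\ldots,n\}$ is $\cI^c$. The
\emph{index} of a critical point is the number of negative eigenvalues of the
Hessian in any local coordinates. If $P$ is an invertible $r\times r$ matrix, then
block elimination gives the Schur complement criterion
\begin{equation}\label{eq:schur}
\operatorname{rank}\begin{pmatrix}P&B\\ B^\top&C\end{pmatrix}=r
\quad\Longleftrightarrow\quad C=B^\top P^{-1}B .
\end{equation}

\section{Gaussian Data}

\textbf{Section overview.} We place the Gaussian and Frobenius norms in a
one-parameter family and prove the Eckart-Young Theorem for the whole family. We
then count the critical points and record two by-products of the proof.

\subsection{The norms}

Let $x$ be a standard Gaussian vector and let $E$ be a symmetric matrix.
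Diagonalizing $E$ shows that $x^\top Ex$ has mean $\tr E$ and variance
$2\tr(E^2)$, so that $\EE[(x^\top Ex)^2]=2\tr(E^2)+(\tr E)^2$. A positive factor
affects neither critical points nor indices, so we set
\[
\|E\|^2=\tr(E^2)+\kappa\,(\tr E)^2,\qquad h_T(S)=\|S-T\|^2 .
\]
Then $\kappa=1/2$ gives the Gaussian norm and $\kappa=0$ the Frobenius norm. We
allow any $\kappa>-1/n$. The form $\|\cdot\|^2$ is positive definite because
$(\tr E)^2\le n\tr(E^2)$, and it has the same expression in every orthonormal
basis of $\RR^n$.

\subsection{Critical points and their indices}

\begin{theorem}[Eckart-Young Theorem for Gaussian and Frobenius norms]
\label{thm:main}
Let $T=\sum_{i=1}^n\sigma_iu_iu_i^\top$, with the $u_i$ orthonormal and the
$\sigma_i$ distinct. For each $\cI\subset\{1,\ldots,n\}$ of size $r$, put
\[
c_\cI=\frac{\kappa}{1+r\kappa}\sum_{j\in\cI^c}\sigma_j,
\qquad
S_\cI=\sum_{i\in\cI}(\sigma_i+c_\cI)\,u_iu_i^\top .
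\]
In particular, $c_\cI=\frac1{r+2}\sum_{j\in\cI^c}\sigma_j$ for the Gaussian norm.
\begin{itemize}
\item The critical points of $h_T$ on $\cS(r;n)$ are exactly those of the
$\binom nr$ matrices $S_\cI$ that have rank $r$.
\item Each of them is nondegenerate, and
\begin{equation}\label{eq:index}
\operatorname{index}(S_\cI)=\#\Bigl\{(i,j)\in\cI\times\cI^c:\
0\le\frac{\sigma_i+c_\cI}{\sigma_j+c_\cI}\le1\Bigr\},
\end{equation}
where a pair with zero denominator is not counted.
\end{itemize}
\end{theorem}

\begin{proof}
Take any $S\in\cS(r;n)$ and put $c=\kappa\tr(T-S)$. Expanding the square gives
\begin{equation}\label{eq:square}
h_T(S+E)-h_T(S)=\|E\|^2-2\,\langle T+c\,\Id-S,\;E\rangle_F .
\end{equation}
Choose an orthonormal basis in which $S=\diag(\Lambda,0)$, with $\Lambda$ an
invertible diagonal $r\times r$ matrix. By~\eqref{eq:schur}, the points of
$\cS(r;n)$ near $S$ are the matrices $S+E$ with
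\begin{equation}\label{eq:chart}
E=\begin{pmatrix}A&B\\ B^\top&B^\top(\Lambda+A)^{-1}B\end{pmatrix},
\end{equation}
and the small matrices $A\in\Sym^2(\RR^r)$, $B\in\RR^{r\times(n-r)}$ are local
coordinates. We substitute~\eqref{eq:chart} into~\eqref{eq:square}.

\emph{First order.} Neither $\|E\|^2$ nor the lower right block of $E$ has a
linear term, while $A$ and $B$ are free. Hence $S$ is critical if and only if
$T+c\,\Id-S$ vanishes outside its lower right block, that is, if and only if $S$
agrees with $T+c\,\Id$ on the range of $S$. This says that the range is spanned
by $r$ eigenvectors $u_i$, $i\in\cI$, and that
$S=\sum_{i\in\cI}(\sigma_i+c)u_iu_i^\top$. For a matrix of this form, the
equation $c=\kappa\tr(T-S)$ reads $c=\kappa(\sum_{j\in\cI^c}\sigma_j-rc)$, whose
only solution is $c=c_\cI$. This proves the first claim.

\emph{Second order.} At $S=S_\cI$, use the basis $(u_i)$ with the indices in
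$\cI$ listed first. Then $\Lambda=\diag(\sigma_i+c)_{i\in\cI}$, and the lower
right block of $T+c\,\Id-S$ is $\diag(\sigma_j+c)_{j\in\cI^c}$. Up to terms of
order at least three in $(A,B)$, we have $\|E\|^2=\|A\|^2+2\sum B_{ij}^2$ and
$E_{jj}=\sum_{i\in\cI}B_{ij}^2/(\sigma_i+c)$ for $j\in\cI^c$. The quadratic part
of~\eqref{eq:square} is therefore
\begin{equation}\label{eq:hessian}
\|A\|^2+2\sum_{i\in\cI,\;j\in\cI^c}
\Bigl(1-\frac{\sigma_j+c}{\sigma_i+c}\Bigr)B_{ij}^2 .
\end{equation}
The first term is positive definite in $A$. The coefficient of $B_{ij}^2$ is
nonzero since $\sigma_i\ne\sigma_j$, and it is negative exactly when
$(\sigma_i+c)/(\sigma_j+c)$ lies in $(0,1)$. This ratio is never $0$ or $1$,
so~\eqref{eq:index} follows.
\end{proof}

\subsection{The number of critical points}\label{subsec:count}

Two matrices $S_\cI$ of rank $r$ with different index sets have different
ranges. By Theorem~\ref{thm:main}, there are thus exactly $\binom nr$ critical
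points if and only if
\begin{equation}\label{eq:generic}
\sigma_i+c_\cI\ne0\qquad\text{for all $\cI$ of size $r$ and all $i\in\cI$.}
\end{equation}
This excludes finitely many hyperplanes in the space of eigenvalues. For the
Frobenius norm, it says that $T$ has full rank. The Gaussian theorem is also
stated in~\cite{ABKPT} for teachers of full rank with distinct eigenvalues.
Theorem~\ref{thm:main} applies to all such teachers, but some of them
violate~\eqref{eq:generic} and have fewer than $\binom nr$ critical points.

\begin{example}
Take the Gaussian norm, $r=1$ and $T=\diag(1,-3)$. Then $S_{\{1\}}=0$, so the
only critical point is $S_{\{2\}}=\diag(0,-8/3)$. To confirm this directly, write
$S=\lambda vv^\top$ with $\lambda\ne0$ and $v=(\cos\theta,\sin\theta)$. Then
$2h_T(S)=3\lambda^2+16\lambda\sin^2\theta+24$, and both partial derivatives
vanish only if $\sin^2\theta=1$ and $\lambda=-8/3$.
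\end{example}

\subsection{Further consequences}

\begin{remark}[Hessian spectrum and repeated eigenvalues]
The tangent vector with coordinates $(A,B)$ has squared length
$\|A\|^2+2\sum B_{ij}^2$. By~\eqref{eq:hessian}, the Hessian at $S_\cI$, taken
with respect to this metric, has the eigenvalue $2$ repeated $r(r+1)/2$ times,
together with the eigenvalues
\[
\frac{2(\sigma_i-\sigma_j)}{\sigma_i+c_\cI},\qquad (i,j)\in\cI\times\cI^c .
\]
The same proof treats teachers with repeated eigenvalues. The critical points are
then the matrices $S_\cI$ of rank $r$ formed from all orthonormal eigenbases of
$T$, and the formula for the spectrum is unchanged.
\end{remark}

\begin{remark}[Focal points]
Replacing $T$ by $S_\cI+\gamma(T-S_\cI)$ multiplies the last term
of~\eqref{eq:square} by $\gamma$. The coefficient of $B_{ij}^2$ then vanishes at
$\gamma=(\sigma_i+c_\cI)/(\sigma_j+c_\cI)$. This recovers the focal points that
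are counted in~\cite{ABKPT}.
\end{remark}

\section{Non-Gaussian Data}

\textbf{Section overview.} We turn to the companion theorem
of~\cite[Section 4.2]{ABKPT}: for some i.i.d.\ distributions, diagonal teachers
in a set of positive measure have $(3^n-1)/2$ critical points of rank one. As
in~\cite{ABKPT}, we sort the students $\pm vv^\top$ by the support of $v$. The
simplification is that the equations on each support form a square linear system
in the $v_i^2$, and for $T=\Id$ its solution is visibly positive. This section is
independent of the previous one.

\begin{theorem}\label{thm:iid}
Let $x\in\RR^n$ have i.i.d.\ coordinates with mean zero, variance $\mu_2>0$ and
finite fourth moment $\mu_4\ne3\mu_2^2$. For all $t$ in a neighborhood of
$\one=(1,\ldots,1)$ and $T=\diag(t)$, the loss $\EE[(x^\top(S-T)x)^2]$ has exactly
$(3^n-1)/2$ critical points on $\cS(1;n)$.
\end{theorem}

\begin{proof}
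Rescale $x$ so that $\mu_2=1$, and put $\eta=\mu_4-3$. Then $\eta\ne0$ and
$\eta\ge-2$. The map $(\varepsilon,v)\mapsto\varepsilon vv^\top$ from
$\{\pm1\}\times(\RR^n\setminus\{0\})$ onto $\cS(1;n)$ is a two-to-one local
diffeomorphism. Since the coordinates of $x$ are independent and centered,
\[
\EE[(v\cdot x)^4]=3|v|^4+\eta\sum_iv_i^4,
\qquad
\EE[(v\cdot x)^2x_j^2]=|v|^2+(\eta+2)v_j^2 .
\]
Up to an additive constant, the loss at $\varepsilon vv^\top$ is therefore
\[
3|v|^4+\eta\sum_iv_i^4-2\varepsilon\sum_ib_iv_i^2,
\qquad b_i=(\eta+2)t_i+\sum_jt_j ,
\]
and its derivative in $v_i$ is $4v_i(3|v|^2+\eta v_i^2-\varepsilon b_i)$. So if
$v$ has support $\cI$, of size $m\ge1$, then $(\varepsilon,v)$ is critical if and
only if $(v_i^2)_{i\in\cI}=\varepsilon y$, where $y\in\RR^\cI$ solves
\begin{equation}\label{eq:linear}
(\eta\,\Id+3\,\one\one^\top)\,y=(b_i)_{i\in\cI}.
\end{equation}
The matrix is invertible, as each of its eigenvalues is $\eta\ne0$ or
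$\eta+3m>0$. For $t=\one$ the solution is $y=\frac{\eta+2+n}{\eta+3m}\,\one$,
which has positive entries. By continuity, the entries stay positive for all $t$
near $\one$ and all of the finitely many sets $\cI$. Thus $\varepsilon=1$ and
$v_i=\pm\sqrt{y_i}$ for $i\in\cI$, with arbitrary signs. Each nonzero sign pattern
in $\{-1,0,1\}^n$ gives exactly one critical $v$, and identifying $v$ with $-v$
leaves $(3^n-1)/2$ critical points.
\end{proof}

\begin{remark}
The proof in~\cite[Appendix B]{ABKPT} assumes $\mu_4\ge10n\mu_2^2$ and takes
distinct positive $t_i$ with $\max_it_i\le2\min_it_i$. This explicit range also
follows from~\eqref{eq:linear}. There $\eta>3n$ and $0<b_j\le2b_i$ for all $i,j$,
so $\eta y_i=b_i-\frac{3}{\eta+3m}\sum_{j\in\cI}b_j>0$. Counting by supports and
signs is also familiar from the eigenvectors of orthogonally decomposable
tensors~\cite{Robeva}.
\end{remark}

\section{Conclusions}

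The Gaussian Eckart-Young Theorem follows from the first two orders of the
identity~\eqref{eq:square} in the coordinates~\eqref{eq:chart}. The expansion
also explains why the answer is so close to the Frobenius one. The trace term
shifts the teacher by $c\,\Id$, and its only other effect on the Hessian is in
the block $A$, which stays positive definite. A nonzero excess kurtosis destroys
the orthogonal invariance that allowed us to diagonalize the student, and
Theorem~\ref{thm:iid} shows that an arbitrarily small one already creates
exponentially many critical points for suitable teachers. It would be interesting
to have a similarly direct count for non-Gaussian data in ranks $r\ge2$.

\begin{thebibliography}{10}

\bibitem{ABKPT}
Y.~Arjevani, J.~Bruna, J.~Kileel, E.~Polak, and M.~Trager.
Geometry and optimization of shallow polynomial networks.
arXiv:2501.06074, 2025.

\bibitem{EY}
C.~Eckart and G.~Young.
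The approximation of one matrix by another of lower rank.
\emph{Psychometrika}, 1:211--218, 1936.

\bibitem{FL}
F.~Feppon and P.~F.~J. Lermusiaux.
A geometric approach to dynamical model-order reduction.
arXiv:1705.08521, 2017.

\bibitem{GP}
V.~Guillemin and A.~Pollack.
\emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem{HS}
U.~Helmke and M.~A. Shayman.
Critical points of matrix least squares distance functions.
\emph{Linear Algebra Appl.}, 215:1--19, 1995.

\bibitem{LLT}
A.~Lejay, L.~Lenotre, and S.~Toubra.
The thalweg and the loss landscape of deep linear networks without Hessians.
arXiv:2611.26671, 2026.

\bibitem{MBB}
S.~Martin, F.~Bach, and G.~Biroli.
On the impact of overparameterization on the training of a shallow neural
network in high dimensions.
arXiv:2311.03794, 2023.

\bibitem{Milnor}
J.~Milnor.
\emph{Morse Theory}. Princeton University Press, 1963.

\bibitem{OP}
G.~Ottaviani and R.~Paoletti.
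A geometric perspective on the singular value decomposition.
arXiv:1503.07054, 2015.

\bibitem{Robeva}
E.~Robeva.
Orthogonal decomposition of symmetric tensors.
\emph{SIAM J. Matrix Anal. Appl.}, 37:86--102, 2016.

\end{thebibliography}

\end{document}
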